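# Budget Curricula with Function Approximation: From Unconstrained Pass@K to Constrained Pass@1 under a Ranking Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget curriculum prepares an agent for a strict deployment constraint, such as a token limit, by tightening a per-task budget as the agent improves. We prove guarantees for such a curriculum when one policy is shared by all tasks and is evaluated on new ones. Transitions are deterministic, and the policy is a linear adapter on a frozen base policy. We make two assumptions. First, whenever one action beats another under some continuation, a fixed linear score prefers it by a margin $\gamma$. Second, every correct trajectory that exceeds the budget can be improved by changing one action. We analyze a variant of the curriculum of Tzannetos, Kamalaruban and Singla that uses strict budgets, light exploration with a damped score, and two step sizes. Its expected pass@1 *under* the constraint reaches the base policy's pass@$K$ *without* the constraint, up to $\epsilon$. The number of rollouts is polynomial in the horizon $H$, the number of actions $A$, $K$, $1/\gamma$, $1/\epsilon$, and the logarithm of the inverse of the smallest base action probability. This holds even if the base policy meets the constraint with exponentially small probability. When all trajectories are correct and only their costs differ, a greedy version has optimal dependence on $H$, $A$ and $\gamma$, up to logarithms. In contrast, every budget schedule fixed in advance needs exponentially many reward bits on some instance.

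## 1 Introduction

Agents trained by reinforcement learning (RL) often face hard limits at deployment. A language model that solves a problem in several hundred tokens may later have to solve it in thirty. Tzannetos, Kamalaruban and Singla [1] address this with a teacher that sets each task's budget to a quantile of the agent's current costs. In their experiments, a model that essentially never meets the token limit learns to meet it on unseen questions, with little loss of accuracy.

Existing theory does not explain this outcome. The analysis in [1] concerns one binary tree with sorted leaves and a learner that resolves one level at a time. In a language model, all decisions share parameters, so shortening one answer can break another. Analyses that allow shared parameters depend on how often the base model earns the final reward [2, 3, 4]. Under a tight budget, that probability can be exponentially small. This raises the question: *When can a budget curriculum carry everything a base model can solve into a budget that the base model almost never meets?*

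We answer it under a margin condition on the ranking of actions. Roughly, a budget that keeps the success rate away from one makes a policy-gradient student behave like a perceptron: it can be rewarded only a bounded number of times. A quantile budget also keeps rewards coming on every task that the policy can solve but cannot yet solve within the limit. Together, these facts force the policy to meet the limit. Our results, for the deterministic setting and the two assumptions of Section 2, are the following.

1. After polynomially many rollouts, constrained pass@1 is at least the base policy's unconstrained pass@$K$ minus $\epsilon$ (Theorem 1). Correctness is checked only at the end of a rollout, and costs are used only through comparisons.
2. When all trajectories are correct, we bound the number of failed tasks in an arbitrary task sequence (Theorem 2). For greedy decoding, the bound is nearly linear in the horizon and in the number of actions.
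3. We show that the greedy rate is nearly optimal, that no schedule fixed in advance can replace the teacher, and that the pass@$K$ benchmark cannot be substantially raised (Theorem 3).

### 1.1 Related Work

**Quantile curricula.** Moving a threshold along sample quantiles goes back to the cross-entropy method [5]. Ferreira et al. [6] use this idea for rare constraints on language models and analyze the idealized intermediate targets. Zheng et al. [7] reward correct responses that fall strictly below a median length. We bound the number of rollouts needed by the trained policy itself. We do not study how a transformer represents skipped reasoning; see [8] for that question.

**The base-model barrier.** The closest theoretical work is that of Mousavi-Hosseini and Erdogdu [2]. They consider linear autoregressive policies, a unique correct response, and a margin. They show that outcome rewards can require exponentially many queries, whereas token-level process rewards require a number linear in the response length. Coverage by the base model plays a similar role in [3, 4]. Under our assumptions, this barrier applies to correctness and does not apply to the budget. Our student is never told which action was at fault.

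**Techniques.** The potential argument is that of the perceptron [9], adapted to bandit feedback in [10] and to improved responses in [11]. Our greedy variant is close to running a perceptron on the one-step deviations used in [12]. The main additional difficulties are sampled rollouts, which differ in many places at once, and the preservation of correctness. Order-preserving features were studied for bandits in [13]. Damping by the inverse logit gap comes from learning with Massart noise [14, 15], and pass@$K$ gradients appear in [16]. Lemma 2 is a sequential form of the Poincaré inequality for Boolean functions [17].

## 2 Formal Setup

**Tasks.** Tasks $x$ are drawn from an arbitrary distribution. Each task has an initial state, deterministic transitions, and $A\ge2$ actions per state. An action may be a token or a whole reasoning step. Every trajectory $\xi$ has at most $H$ steps and never repeats a state. It has a correctness value $R_x(\xi)\in\{0,1\}$ and a real cost $C_x(\xi)$, which need not be additive. The deployment budget is $\alpha_x^*$. We combine these into the *effective cost*

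$$
c_x(\xi)=\begin{cases}\max\{C_x(\xi),\alpha_x^*\}&\text{if }R_x(\xi)=1,\\ \infty&\text{otherwise.}\end{cases}
$$

A trajectory is correct and within budget exactly when $c_x(\xi)=\alpha_x^*$.

**Policies.** Let $\pi_{\rm base}$ be any policy with $\pi_{\rm base}(a\mid s)\ge e^{-L}$ for all $s,a$, where $L\ge1$. States include the task. Given features with $\|\phi(s,a)\|\le1$, in any dimension, define the logits

$$
z_w(s,a)=\ln\pi_{\rm base}(a\mid s)+\langle w,\phi(s,a)\rangle .
$$

By default $\pi_w$ is their softmax, so $\pi_0=\pi_{\rm base}$. Under *greedy decoding*, $\pi_w$ instead picks a largest logit, with a fixed rule for ties.

**Performance.** Let $a_x(\pi)=\mathbb P_\pi[c_x<\infty]$ and $v_x(\pi)=\mathbb P_\pi[c_x=\alpha_x^*]$. The deployment objective and the unconstrained benchmark are

$$
\overline V(\pi)=\mathbb E_x[v_x(\pi)],\qquad \mathrm{Pass}_K(\pi)=\mathbb E_x\big[1-(1-a_x(\pi))^K\big].
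$$

**Assumptions.** A *plan* $\sigma$ assigns one action to each state of a task. For a trajectory prefix $p$, let $c^\sigma(p,a)$ be the effective cost of following $p$, taking action $a$, and then following $\sigma$.

**Assumption 1 (ranking margin).** There are a unit vector $u$ and $\gamma\in(0,1]$ such that, for every task, plan $\sigma$, prefix $p$ ending in a state $s$, and actions $a,b$,

$$
c^\sigma(p,a)<c^\sigma(p,b)\quad\Longrightarrow\quad\langle u,\phi(s,a)-\phi(s,b)\rangle\ge\gamma .
$$

**Assumption 2 (one-step improvement).** If the trajectory of a plan is correct and over budget, then changing the plan at one state of that trajectory can lower its effective cost.

Assumption 2 asks nothing of incorrect trajectories. Neither assumption requires cost differences to be large.

**Examples.** In each example, the budget is at least the smallest cost of a correct trajectory, and Assumption 2 then holds.

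- *Sorted trees.* All trajectories are correct. At each node of a binary tree, every leaf below one child is cheaper than every leaf below the other. This is the environment of [1], except that the cheaper side may depend on the task and the node. Assumption 1 holds if that side is linearly predictable with margin $\gamma$.
- *Correct prefixes.* Set $R\equiv1$, and let the cost be any strictly decreasing function of the length of agreement with a target response. If only the target meets the budget, Assumption 1 is the margin condition of [2]. Features may depend on the whole prefix.
- *Optional reasoning steps.* A solution passes through a fixed sequence of intermediate results. At each one, an action writes out a derivation of the next result, and that derivation may itself be such a sequence. Some results can also be stated directly, using fewer tokens. All other actions make the final answer wrong. The state records the current result but not how it was reached. Assumption 1 holds if $u$ ranks direct steps above written steps, and written steps above errors, with margin $\gamma$.

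In the last example, the base policy can be almost always correct while producing the shortest solution with exponentially small probability.

## 3 Our Curriculum Strategy

Section 3.1 defines the teacher and the student. Section 3.2 states their guarantees.

### 3.1 Curriculum Strategy

Fix $\zeta\in(0,1/4]$ and set

$$
\beta=1-2\zeta,\qquad \rho=\frac{\zeta}{16H},\qquad B=\ln\frac A\rho .
$$

The choice $\zeta=1/4$ gives the threshold $\beta=1/2$ used in [1].

> **Algorithm 1: Training with strict quantile budgets**
>
> **Input:** $\zeta$, group size $N$, step sizes $\eta\le\eta_0$, and number of rounds $T$. Set $w_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. **Environment:** draw a task $x_t$.
> 2. **Teacher:** draw $N$ rollouts from $\pi_{w_t}$. Let $\alpha_t$ be their $\lceil\beta N\rceil$-th smallest effective cost.
> 3. If all $N$ are incorrect, this is a *rescue round*: set $q=\pi_{w_t}$, $\omega\equiv1$ and $\eta_t=\eta_0$. Otherwise it is a *tightening round*: set $q=(1-\rho)\pi_{w_t}+\rho/A$, $\omega(\Delta)=B/\max\{B,|\Delta|\}$ and $\eta_t=\eta$.
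> 4. **Student:** draw a fresh rollout $\xi=(s_h,a_h)_h$ from $q$, and receive $r_t=\mathbf 1[c_{x_t}(\xi)<\alpha_t]$.
> 5. **Student:** set $w_{t+1}=w_t+\eta_tr_tS_t$, where $S_t=\sum_h\psi(s_h,a_h)$ and
> $$\psi(s,a)=\sum_bq(b\mid s)\,\omega\big(z_{w_t}(s,a)-z_{w_t}(s,b)\big)\big(\phi(s,a)-\phi(s,b)\big).$$
>
> **Output:** $\pi_{\rm end}=\pi_{w_\tau}$, with $\tau$ uniform on $\{1,\dots,T\}$.

For softmax policies, a rescue round is exactly a REINFORCE step on correctness. A tightening round uses the same form of score, with large logit gaps damped. The algorithm departs from [1] in three main ways.

**Strict budgets.** A rollout must beat the quantile. For token counts, the budget is therefore one token below it. Tasks whose quantile has reached $\alpha_x^*$ cause no update. To see why ties matter, consider two correct actions with costs $0$ and $1$, where the cheaper one has probability below $\beta$. The exact non-strict quantile rewards both, so the expected gradient is zero.

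**Exploration.** Shared parameters can make a useful action very unlikely before its state is ever visited. Uniform exploration keeps that action available. The damping limits the effect of exploratory actions that turn out to be harmful.

**Two step sizes.** Once a task yields no correct rollouts, it provides no learning signal. Rescue rounds take larger steps in order to protect such tasks.

### 3.2 Theoretical Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, tasks are i.i.d., and $\pi_w$ is the softmax policy. For every integer $K\ge1$ and every $\epsilon\in(0,1)$, Algorithm 1 with the parameters in Appendix C satisfies*

$$
\mathbb E\big[\overline V(\pi_{\rm end})\big]\ \ge\ \mathrm{Pass}_K(\pi_{\rm base})-\epsilon .
$$

*The parameters depend only on $H,A,L,\gamma,K,\epsilon$. The number of rollouts is polynomial in $H,A,L,1/\gamma,K,1/\epsilon$.*

*Proof sketch.* Let $V_t$ be the student's probability of reward in round $t$. Because transitions are deterministic, the reward variance $V_t(1-V_t)$ comes entirely from differences between action values. By Assumption 1, each such difference pushes $w$ along $u$. The teacher keeps $V_t$ away from one, so the expected squared distance to a fixed multiple of $u$ falls by an amount proportional to $\eta_tV_t$. This bounds $\sum_t\eta_tV_t$ independently of $T$.

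Rescue rounds are stochastic gradient steps on pass@$(N+1)$. Tightening rounds may oppose them, but the resulting loss is of second order in $\eta$. The bound on $\sum_t\eta_tV_t$ then shows that pass@$(N+1)$ barely decreases.

Finally, a task that contributes to pass@$(N+1)$ but misses the deployment budget has inverse-polynomial $V_t$. Such tasks must therefore be rare on average. ∎

The rollout bound does not depend on the feature dimension, the number of tasks, the scale of the costs, or $\overline V(\pi_{\rm base})$. Its degree is high, because protecting correctness requires small steps. When correctness is not at risk, the rates are much better. Below, $\widetilde O$ hides powers of $B=\ln(16HA/\zeta)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and every trajectory is correct. Tasks may be chosen adaptively by an adversary. Let $M_T$ count the rounds with $v_{x_t}(\pi_{w_t})<1-3\zeta$.*

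*(a) With softmax sampling, $N\ge\ln(2TH^2)/(2\zeta^2)$ and $\eta=\zeta/(192H)$,*

$$
\mathbb E[M_T]=\widetilde O\!\left(\frac{H^2AL^2}{\gamma^2\zeta^3}\right).
$$

*(b) With greedy decoding, $\zeta=1/4$, $N=1$ and $\eta=\zeta/(128B)$,*

$$
\mathbb E[M_T]=\widetilde O\!\left(\frac{HAL^2}{\gamma^2}\right).
$$

In part (b), $M_T$ is the number of tasks on which the greedy response exceeds the budget. For i.i.d. tasks, $\mathbb E[\overline V(\pi_{\rm end})]=1-\mathbb E[M_T]/T$. Hence $\widetilde O(HAL^2/(\gamma^2\epsilon))$ rollouts give expected performance $1-\epsilon$. The dependence on response length and vocabulary size is the same as for process rewards in [2], although each round uses a single comparison of two complete rollouts.

## 4 Limits of Other Strategies

The instances below use the uniform base policy and satisfy both assumptions. Algorithms may be randomized and computationally unbounded.

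**Theorem 3.**

*(a) Optimal rate. Let $\gamma\le1/3$, $H(A-1)\ge16$ and $J=\lfloor(\gamma^{-2}-1)/4\rfloor$. Consider any algorithm that chooses its tasks, observes exact costs, and uses at most $JH(A-1)/16$ rollouts. On some instance with margin $\gamma$ in which all trajectories are correct, its output has $\mathbb E[\overline V]\le1/2$.*

*(b) Schedules fixed in advance. Fix a possibly random sequence of budgets $\alpha_1,\dots,\alpha_m$, one per rollout. Consider any student that observes only its own trajectories, these budgets, and the bits $\mathbf 1[C\le\alpha_t]$. On some single-task instance with $A=2$, $\gamma=1/\sqrt H$ and all trajectories correct, its output has $\mathbb E[\overline V]\le1/8+(m+1)2^{-H}$.*

*(c) The benchmark. Consider any algorithm that uses $m\le2^{H-1}-1$ rollouts. On some instance with $A=2$ and $\gamma=1/\sqrt H$, its output has $\mathbb E[\overline V]\le\mathrm{Pass}_{2m+2}(\pi_{\rm base})$.*

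Part (a) matches Theorem 2(b) up to logarithms at constant accuracy. Part (b) covers training at the deployment budget, unconstrained training, random budgets, and exponential decay. Its instances exploit an unknown cost scale: the costs are integers of size $O(mH)$. For training at the deployment budget, costs in $\{0,\dots,H\}$ suffice. Part (c) is the familiar base-model barrier [2, 3], restated for our benchmark.

## 5 Concluding Discussions

Under a ranking margin and one-step improvement, a budget curriculum needs the base policy only to be occasionally correct. The base policy need not be concise with any noticeable probability, and the student needs only one bit per rollout.

Several limitations remain. First, Assumption 1 requires a ranking that holds under every continuation. It allows detours that rejoin a solution, but generally excludes competing solution routes. In the example of optional reasoning steps, the policy must also ignore how a result was reached, which a language model does at best approximately. Second, we assume deterministic transitions and fixed features. Third, the guarantees are for Algorithm 1 and not for the unmodified method of [1], and we report no experiments. Finally, we have not optimized the polynomial in Theorem 1, and we do not know whether its two step sizes are necessary.

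## References

[1] G. Tzannetos, P. Kamalaruban, A. Singla. Curriculum design for trajectory-constrained agent: Compressing chain-of-thought tokens in LLMs. NeurIPS, 2025.

[2] A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

[3] D. J. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

[4] N. Rajaraman et al. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.

[5] R. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. Methodology and Computing in Applied Probability, 1999.

[6] P. Ferreira, T. Thonet, J. Rozen, M. Dymetman. Climbing the ladder: Quantile-based curricula for the distributional approximation of LLMs under rare constraints. arXiv:2612.26885, 2026.

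[7] M. Zheng et al. HMPO: Hybrid median-length policy optimization for chain-of-thought compression. arXiv:2606.01934, 2026.

[8] Y. Huang et al. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.

[9] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[10] S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML, 2008.

[11] P. Shivaswamy, T. Joachims. Coactive learning. JAIR, 2015.

[12] K.-W. Chang et al. Learning to search better than your teacher. ICML, 2015.

[13] J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023.

[14] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.

[15] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.

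[16] C. Walder, D. Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. 2025.

[17] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Table of Contents

- Appendix B analyzes one round and bounds the total reward.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorem 3.

## B Supporting Lemmas

Throughout, set

$$
\kappa=\frac\rho A=e^{-B},\qquad D=\frac{2B+L}{\gamma},\qquad w^*=Du,\qquad W=\frac{D^2}{\zeta},\qquad v_0=\frac{\kappa}{40B}.
$$

Note that $B\ge\ln128>4.8$ and $D\ge2B$. When discussing a single round, we drop the indices $t$ and $x_t$. Call a round *good* if

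$$
\mathbb P_{\pi_w}[c<\alpha]\le1-\zeta\qquad\text{and}\qquad\mathbb P_{\pi_w}[c\le\alpha]\ge1-3\zeta,
$$

and *bad* otherwise.

**Lemma 1.** *Given the past and the task, a round is bad with probability at most $2e^{-2N\zeta^2}$. Under greedy decoding, every round is good.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $N$ i.i.d. samples is uniformly within $\zeta$ of the true one, except with probability $2e^{-2N\zeta^2}$. The same then holds for left limits. The empirical frequency of $c<\alpha$ is below $\beta$, and that of $c\le\alpha$ is at least $\beta$. Under greedy decoding, the two true probabilities are $0$ and $1$. ∎

In Lemmas 2–4 we condition on the past, the task and the teacher's rollouts. Write $V=\mathbb P_q[c<\alpha]$ and $g=rS$. The trajectory laws of $q$ and $\pi_w$ differ by at most $\rho H=\zeta/16$ in total variation. On a good round this gives

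$$
1-V-4\rho H\ge\zeta/2,\qquad \mathbb P_q[c\le\alpha]\ge1/5 .\tag{1}
$$

Since $\|\psi\|\le2$, every round satisfies

$$
\mathbb E\|g\|^2\le4H^2V .\tag{2}
$$

At a prefix $p$ ending in $s$, abbreviate $q_a=q(a\mid s)$, $\phi_a=\phi(s,a)$ and $Q_a=\mathbb E[r\mid p,a]$. Sums over $h$ run over the nonterminal prefixes of the student's rollout.

**Lemma 2.** *Let $G=\mathbb E\sum_h\sum_{a,b}q_aq_b(Q_a-Q_b)_+$. Then $G\ge V(1-V)$. Moreover, $\mathbb E\sum_h\sum_aq_aQ_a\le HV$.*

*Proof.* The conditional expectations of $r$ given successive prefixes form a martingale from $V$ to $r$. Transitions are deterministic, so the conditional variance of an increment is

$$
\operatorname{Var}_{a\sim q}(Q_a)=\sum_{a,b}q_aq_b(Q_a-Q_b)_+^2\le\sum_{a,b}q_aq_b(Q_a-Q_b)_+ .
$$

Summing gives $V(1-V)=\operatorname{Var}(r)\le G$. For the second claim, $\sum_aq_aQ_a$ is the current value of this nonnegative martingale, whose mean is $V$. ∎

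**Lemma 3.** *In every round, $\langle\mathbb Eg,\,w^*-w\rangle\ge BV(1-V-4\rho H)$.*

*Proof.* Put $\Delta_{ab}=z_w(s,a)-z_w(s,b)$. Since $\omega$ is even, combining the terms $(a,b)$ and $(b,a)$ gives

$$
\mathbb Eg=\mathbb E\sum_h\sum_{a,b}q_aq_b(Q_a-Q_b)_+\,\omega(\Delta_{ab})(\phi_a-\phi_b).\tag{3}
$$

No state repeats. Running $q$ is therefore equivalent to drawing $\sigma(s)\sim q(\cdot\mid s)$ independently at all states and following the plan $\sigma$. In particular, $Q_a=\mathbb P_\sigma[c^\sigma(p,a)<\alpha]$.

If $Q_a>Q_b$, some plan has $c^\sigma(p,a)<\alpha\le c^\sigma(p,b)$. Assumption 1 then gives $\langle\phi_a-\phi_b,w^*\rangle\ge2B+L$. Base logits differ by at most $L$, so $\langle\phi_a-\phi_b,w\rangle\le\Delta_{ab}+L$. Every nonzero term of (3) thus satisfies

$$
\langle\phi_a-\phi_b,\,w^*-w\rangle\ge2B-\Delta_{ab}.
$$

Also, $\pi_w(b\mid s)\le e^{-\Delta_{ab}}$ whenever $\Delta_{ab}>0$, under either decoding rule.

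*Tightening rounds.* The quantity $\omega(\Delta)(2B-\Delta)$ is at least $B$ for $\Delta\le B$, and at least $-B$ for $\Delta>B$. In the second case, $q_b\le e^{-B}+\rho/A=2\rho/A$. Using $(Q_a-Q_b)_+\le Q_a$ and Lemma 2,

$$
\langle\mathbb Eg,w^*-w\rangle\ge BG-2B\cdot2\rho\;\mathbb E\sum_h\sum_aq_aQ_a\ge BV(1-V)-4B\rho HV .
$$

*Rescue rounds.* Here $\omega=1$ and $q=\pi_w$. We have $2B-\Delta\ge B-(\Delta-B)_+$ and

$$
q_b(\Delta_{ab}-B)_+\le e^{-\Delta_{ab}}(\Delta_{ab}-B)_+\le e^{-B}=\rho/A .
$$

The inner product is therefore at least $BG-\rho HV$, which implies the claim. ∎

The next lemma shows that a strict budget still yields reward, even if most rollouts tie at the quantile. We use two consequences of Jensen's inequality. If $Y\ge0$, $\mathbb Ee^Y\le e$ and $V>0$, then $\mathbb E[e^Y\mid r=1]\le e/V$, and so

$$
\mathbb E[rY]\le V\ln(e/V),\qquad \mathbb E[r(Y+1)^2]\le V\ln^2(e^2/V).\tag{4}
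$$

The second bound uses the concavity of $\ln^2$ on $[e,\infty)$.

In a tightening round, define

$$
X=\sum_h\frac{\kappa}{q(a_h\mid s_h)} .
$$

Each term lies in $(0,1]$ and has conditional mean $\kappa A=\rho$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^X\le(1+2\rho)^H\le e$.

**Lemma 4.** *On a good round with $\alpha^*<\alpha<\infty$, we have $V\ge v_0$ and $\ln(e^2/V)\le4B$.*

*Proof.* Such a round is a tightening round. Draw a random plan from $q$ as in Lemma 3. For each plan $\sigma$ of effective cost $\alpha$, use Assumption 2 to fix a state $s$ on its trajectory and a cheaper plan $\sigma'$ that differs from $\sigma$ only at $s$. The state $s$ also lies on the trajectory of $\sigma'$, and

$$
\mathbb P(\sigma)=\mathbb P(\sigma')\,\frac{q(\sigma(s)\mid s)}{q(\sigma'(s)\mid s)} .
$$

The plans mapped to a given pair $(\sigma',s)$ therefore have total probability at most $\mathbb P(\sigma')/q(\sigma'(s)\mid s)$. Summing over $s$ and $\sigma'$ gives

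$$
\mathbb P_q[c=\alpha]\le\mathbb E[rX]/\kappa .
$$

Together with (1), this implies $V>0$. By (1) and (4),

$$
\tfrac15\le V+\kappa^{-1}V\ln(e/V)\le2\kappa^{-1}V\ln(e/V).
$$

Since $V\ln(e/V)\le2\sqrt V$, we obtain $V\ge\kappa^2/400$. Hence $\ln(e^2/V)\le8+2B\le4B$. Substituting this into the last display gives $V\ge\kappa/(40B)$. ∎

**Lemma 5.** *Suppose that $\eta_t\le1$ and that each round is bad with probability at most $1/(TH^2)$. Suppose also that, for some $\nu$, every good round has $\mathbb E\|g_t\|^2\le\nu V_t$ and $\eta_t\le B\zeta/(2\nu)$. Then*

$$
\mathbb E\sum_{t=1}^T\eta_tV_t\le W .
$$

*Proof.* Let $\Phi_t=\|w_t-w^*\|^2$, so that $\Phi_1=D^2$ and

$$
\Phi_{t+1}-\Phi_t=-2\eta_t\langle g_t,w^*-w_t\rangle+\eta_t^2\|g_t\|^2 .
$$

On a good round, Lemma 3 and (1) bound the conditional mean of this difference by

$$
-\eta_tB\zeta V_t+\eta_t^2\nu V_t\le-\tfrac12\eta_tB\zeta V_t .
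$$

On a bad round, Lemma 3 and (2) bound it by $B+4H^2$. Bad rounds thus contribute at most $B+4\le D^2$ in total expectation. Since $\Phi_{T+1}\ge0$,

$$
\mathbb E\sum_{t\text{ good}}\eta_tV_t\le\frac{4D^2}{B\zeta}\le\frac56W .
$$

Bad rounds add at most $1\le W/6$ to the expected sum. ∎

## C Proof of Theorem 1

**Parameters.** Set $\zeta=\epsilon/7$. For a group size $N$, put $n=N+1$ and

$$
\Gamma=\max\Big\{2n,\frac1{v_0}\Big\},\qquad \eta_0=\frac{\zeta}{4n^2H^3W},\qquad \eta=\frac{\zeta\,\eta_0}{nH^2W},\qquad T=\Big\lceil\frac{\Gamma W}{\eta\zeta}\Big\rceil .
$$

Let $N$ be the smallest integer with $N\ge K$ and $2e^{-2N\zeta^2}\le1/(TH^2)$. We have $T=\lceil4\Gamma n^3H^5W^3/\zeta^3\rceil$, which grows polynomially in $N$. Such an $N$ therefore exists, and

$$
N=O\!\left(K+\epsilon^{-2}\ln\frac{HALK}{\gamma\epsilon}\right).
$$

The total of $nT$ rollouts is polynomial as claimed. By Lemma 1 and (2), Lemma 5 applies with $\nu=4H^2$.

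**Correctness is preserved.** Let $\Psi(w)=\mathrm{Pass}_n(\pi_w)$ and write $a_x=a_x(\pi_w)$.

The softmax score $S=\nabla\ln\pi_w(\xi)$ is a sum of at most $H$ martingale differences, each with second moment at most $1$. Hence $\mathbb E\|S\|^2\le H$. Its Jacobian is minus a sum of feature covariance matrices, so $\|\nabla S\|\le H$. From

$$
\nabla a_x=\mathbb E[R_xS],\qquad\nabla^2a_x=\mathbb E[R_x(SS^\top+\nabla S)],
$$

we get $\|\nabla a_x\|^2\le H$ and $\|\nabla^2a_x\|\le2H$. It follows that

$$
\nabla\Psi=n\,\mathbb E_x[(1-a_x)^N\nabla a_x],\qquad\|\nabla^2\Psi\|\le2nH+n(n-1)H\le2n^2H .
$$

Let $\mathbb E_t$ condition on everything before $x_t$ is drawn, and define

$$
f_0=\mathbb E_t[g_t\mathbf 1_{\rm rescue}],\qquad f=\mathbb E_t[g_t\mathbf 1_{\rm tightening}].
$$

On task $x$, a rescue round occurs with probability $(1-a_x)^N$. In that case $g_t$ is an unbiased estimate of $\nabla a_x$, because the student's rollout is fresh. Thus $\nabla\Psi(w_t)=nf_0$. Taylor's theorem and completing the square give

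$$
\begin{aligned}
\mathbb E_t\Psi(w_{t+1})-\Psi(w_t)
&\ge n\big(\eta_0\|f_0\|^2+\eta\langle f_0,f\rangle\big)-n^2H\,\mathbb E_t\|\eta_tg_t\|^2\\
&\ge-\frac{n\eta^2}{4\eta_0}\|f\|^2-n^2H\,\mathbb E_t\|\eta_tg_t\|^2 .
\end{aligned}
$$

By Jensen's inequality and (2),

$$
\eta\|f\|^2\le4H^2\,\mathbb E_t[\eta_tV_t],\qquad\mathbb E_t\|\eta_tg_t\|^2\le4H^2\eta_0\,\mathbb E_t[\eta_tV_t].
$$

Therefore

$$
\mathbb E_t\Psi(w_{t+1})-\Psi(w_t)\ge-\Big(nH^2\frac{\eta}{\eta_0}+4n^2H^3\eta_0\Big)\mathbb E_t[\eta_tV_t]=-\frac{2\zeta}{W}\,\mathbb E_t[\eta_tV_t].
$$

Summing and applying Lemma 5, we obtain for every $t\le T$

$$
\mathbb E\Psi(w_t)\ge\Psi(0)-2\zeta\ge\mathrm{Pass}_K(\pi_{\rm base})-2\zeta .\tag{5}
$$

**Solvable tasks meet the budget.** Write $a_t=a_{x_t}(\pi_{w_t})$, $v_t=v_{x_t}(\pi_{w_t})$ and $P_t=1-(1-a_t)^n$. A good round falls into one of three cases.

- If $\alpha_t=\alpha^*_{x_t}$, then $v_t\ge1-3\zeta$, so $P_t-v_t\le3\zeta$.
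- If $\alpha^*_{x_t}<\alpha_t<\infty$, Lemma 4 gives $P_t\le1\le V_t/v_0$.
- If $\alpha_t=\infty$, then $V_t\ge(1-\rho)^Ha_t\ge a_t/2$, so $P_t\le na_t\le2nV_t$.

In every round, then,

$$
P_t-v_t\le3\zeta+\Gamma V_t+\mathbf 1[t\text{ is bad}].
$$

Since $\eta_t\ge\eta$, Lemma 5 gives $\mathbb E\sum_tV_t\le W/\eta$. Each round is bad with probability at most $1/T\le\zeta$. Hence

$$
\frac1T\sum_{t=1}^T\mathbb E[P_t-v_t]\le3\zeta+\frac{\Gamma W}{\eta T}+\zeta\le5\zeta .
$$

The task $x_t$ is independent of $w_t$, so $\mathbb EP_t=\mathbb E\Psi(w_t)$ and $\mathbb Ev_t=\mathbb E\overline V(\pi_{w_t})$. Combining the last display with (5) yields

$$
\mathbb E\overline V(\pi_{\rm end})\ge\mathrm{Pass}_K(\pi_{\rm base})-7\zeta=\mathrm{Pass}_K(\pi_{\rm base})-\epsilon .\qquad∎
$$

## D Proof of Theorem 2

All trajectories are correct, so every round is a tightening round with $\alpha_t<\infty$. If $\alpha_t=\alpha^*_{x_t}$, then $g_t=0$ and $V_t=0$. We sharpen (2) on the remaining good rounds, where Lemma 4 applies.

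**Softmax sampling.** Since $\omega$ is even, $\sum_aq_a\psi(s,a)=0$. So $S$ is a sum of at most $H$ martingale differences of norm at most $2$. For a Hilbert-space martingale with increments bounded by $b_h$, Pinelis's inequality [19, Theorem 3.5] states that

$$
\mathbb P[\|S\|\ge y]\le2\exp\Big(-\frac{y^2}{2\sum_hb_h^2}\Big).
$$

Thus $Y=\|S\|^2/(24H)$ satisfies $\mathbb P[Y\ge y]\le2e^{-3y}$, and so $\mathbb Ee^Y\le2$. By (4) and Lemma 4,

$$
\mathbb E\|g\|^2\le24HV\ln(e/V)\le96HB\,V .
$$

**Greedy decoding.** We have $\|\psi(s,a)\|\le2(1-q_a)$. This is at most $2\rho$ for the greedy action. Every other action has probability $\kappa$ and contributes $1$ to $X$. Hence $\|S\|\le2X+2\rho H\le2(X+1)$. By (4) and Lemma 4,

$$
\mathbb E\|g\|^2\le4V\ln^2(e^2/V)\le64B^2\,V .
$$

**Counting failures.** Take $\nu=96HB$ in part (a) and $\nu=64B^2$ in part (b). The stated step size equals $B\zeta/(2\nu)$ in both cases, and Lemma 1 gives the required bound on bad rounds. So Lemma 5 applies. None of the lemmas uses independence of the tasks.

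A good round counted by $M_T$ has $\alpha_t>\alpha^*_{x_t}$, and hence $V_t\ge v_0$. The expected number of bad rounds is at most $1$. Therefore

$$
\mathbb E[M_T]\le1+\frac{W}{\eta v_0}=1+\frac{640\,HAB\,(2B+L)^2}{\eta\,\gamma^2\zeta^2}.
$$

Substituting the two values of $\eta$ proves both parts. ∎

## E Proof of Theorem 3

In each part we draw the instance at random and bound the average performance. Some fixed instance then satisfies the same bound. The deployment budget is always $0$.

**Part (a).** There are $J$ equally likely tasks, with states $(x,h)$ for $1\le h\le H$ and actions $\{0,\dots,A-1\}$. Action $0$ continues, and every other action ends the episode. Each task has an independent, uniformly random hidden pair $(h_x,b_x)$ with $b_x\ne0$. The costs are:

- $0$ for stopping at step $h_x$ with action $b_x$;
- $1$ for playing $0$ throughout;
- $2+H-h$ for any other stop at step $h$.

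Continuing is strictly better than a wrong stop under every plan, and the all-zero trajectory is improved at $h_x$. So Assumption 2 holds.

Use orthonormal features $\phi((x,h),0)=e_0$ and $\phi((x,h),b)=e_{x,h,b}$ for $b\ne0$. Every strict comparison follows the order: hidden action, then action $0$, then wrong stops. The vector

$$
u=\frac{e_0+2\sum_xe_{x,h_x,b_x}}{\sqrt{1+4J}}
$$

realizes this order with margin $1/\sqrt{1+4J}\ge\gamma$. So Assumption 1 holds.

Let $U=H(A-1)$. A rollout tests at most one of the $U$ candidate pairs of its task, and reveals only whether that pair is the hidden one. Append one evaluation rollout per task to the $m$ training rollouts.

If a task's pair is still undiscovered, each of its first $\lfloor U/2\rfloor$ tests succeeds with conditional probability at most $2/U$. At most $2(m+J)/U$ tasks receive more tests than that. The expected number of discovered pairs is therefore at most $4(m+J)/U$. For $m\le JU/16$ and $U\ge16$,

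$$
\mathbb E[\overline V]\le\frac{4(m+J)}{JU}\le\frac12 .
$$

**Part (b).** The states are $h=1,\dots,H$, and a trajectory is a string $y\in\{-1,1\}^H$. Let $\phi(h,a)=a\,e_h$, and draw $y^*$ uniformly.

Consider the $8m$ disjoint intervals $[j,j+H]$ with $j=i(H+1)$ and $1\le i\le8m$. The schedule meets at most $m$ of them, so some interval is met with probability at most $1/8$. Fix its left endpoint $j$. Set $C(y^*)=0$, and $C(y)=j+d(y,y^*)$ otherwise, where $d$ is Hamming distance. Both assumptions hold, with $u=y^*/\sqrt H$.

If the schedule misses the interval, every rollout $y\ne y^*$ receives the bit $\mathbf 1[\alpha_t>j]$. Run the student on these bits, and append one evaluation rollout. This simulated run is independent of $y^*$, so it plays $y^*$ with probability at most $(m+1)2^{-H}$. If it never plays $y^*$ and the schedule misses the interval, then it coincides with the real run, and the evaluation fails. This proves the bound. For the constant schedule $\alpha_t=0$, the same simulation works with $j=0$.

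**Part (c).** Use the states, features and vector $u$ of part (b). Let all costs be $0$, and let only $y^*$ be correct. Assumption 1 holds, and Assumption 2 is vacuous. Simulating a run in which every rollout is reported incorrect gives $\mathbb E[\overline V]\le(m+1)2^{-H}$. For $K=2m+2\le2^H$,

$$
\mathrm{Pass}_K(\pi_{\rm base})\ge1-e^{-K2^{-H}}\ge\tfrac12K2^{-H}=(m+1)2^{-H}.\qquad∎
$$
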